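# Fast rates for Byzantine-resilient learning under sampled constraints

Claude

*Autonomous unpublished manuscript*

***Abstract*— We study constrained convex learning in which both the objective and the constraint are known only through samples held by $m$ workers. Each worker has $n$ samples, and a fraction $\alpha<1/2$ of the workers is Byzantine. Such workers are known to cost $\alpha/\sqrt n$ in the worst case. We show that their cost is governed by the level $\tau$ of the constraint. A polynomial-time algorithm attains constraint violation $\tilde O(1/T+1/\sqrt{mn}+\alpha\sqrt{\tau/n}+\alpha/n)$ in $T$ rounds. Its optimality gap obeys the same bound, with $\tau$ replaced by a bound on the optimal value. Neither smoothness nor Lagrange multipliers are assumed, and the last three terms are minimax optimal. For constraints that must hold almost surely, the Byzantine term falls from $\alpha/\sqrt n$ to $\alpha/n$. The main tool is an aggregation rule whose cumulative bias in any fixed direction is controlled by the size of the honest gradients in that direction.**

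## I. Introduction

Constraints in distributed learning often come from the same data as the objective, so the workers that report them cannot be trusted either. Let $f(\cdot;z)$ and $g(\cdot;z)$ be nonnegative convex functions, let $\mathcal W\subset\mathbb R^d$ be convex, and let $\mathcal D$ be an unknown distribution. We seek a solution $w^\star$ of

$$\begin{aligned}\underset{w\in\mathcal W}{\text{minimize}}\quad&F(w):=\mathbb E_{z\sim\mathcal D}[f(w;z)]\\ \text{subject to}\quad&G(w):=\mathbb E_{z\sim\mathcal D}[g(w;z)]\le\tau_1 .\end{aligned}\tag{1}$$

Any number of hard constraints, $h_j(w;z)\le0$ almost surely, are expressed by $g=\max_j(h_j)_+$ and $\tau_1=0$. Small $\tau_1$ gives soft constraints, and constant $\tau_1$ gives an ordinary expectation constraint.

Ding, Wei, Yu, and Jovanović [1] treated deterministic constraints that the master machine knows. With $T$ rounds and $T$ samples per worker, they bounded the optimality gap and the violation by $\tilde O(1/T+1/\sqrt{mT}+\alpha/\sqrt T)$. The last term matches the worst-case lower bounds in [2], [3]. It suggests that adding workers stops helping at $m\approx1/\alpha^2$, which is a constant when $\alpha$ is.

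**Our contribution:** We determine the cost of Byzantine workers in problem (1). Define

$$\rho(\tau):=\frac1T+\frac1{\sqrt{mn}}+\alpha\sqrt{\frac\tau n}+\frac\alpha n .\tag{2}$$

If $F(w^\star)\le\tau_0$, our algorithm has optimality gap $\tilde O(\rho(\tau_0))$ and violation $\tilde O(\rho(\tau_1))$ (Theorem 8). Apart from $1/T$ and logarithms, no protocol does better (Theorem 9). This has three consequences.

- Hard constraints enjoy a linear speedup up to $m\approx n/\alpha^2$. For $n=T$, their violation is $\tilde O(1/T+1/\sqrt{mT})$, with no Byzantine term, even though the adversary can now forge constraints.
- Without constraints, the rate of [2] improves for nonnegative Lipschitz convex losses with small optimal value, such as the hinge loss.
- Halfspaces with margin $\gamma$ can be learned in polynomial time, despite a constant fraction of Byzantine workers, from $\tilde O(1/\gamma)$ samples per worker (Corollary 10). A rate of $\alpha/\sqrt n$ requires order $1/\gamma^2$, which is enough for one worker to learn alone.

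**Related work:** Byzantine gradient methods usually control the norm of the aggregation error [1]–[5]. The resulting statistical guarantees, like those for general learning from untrusted batches [6], [7], have a Byzantine term that decays as $n^{-1/2}$.

For smooth losses, a small risk forces small gradients and hence faster rates [8]. This mechanism is unavailable here, since a barely violated constraint can have a gradient of norm one. Indeed, the term $1/\sqrt{mn}$ remains necessary at $\tau=0$.

In realizable problems one can instead search over sets of workers to discard, in the spirit of [9], [10]. Such a search takes exponential time, and its guarantees depend on the dimension. Resilient constrained consensus [11], [12] concerns deterministic local constraints under redundancy assumptions. We know of no earlier result that gives (2).

Several ingredients are borrowed. Majority tests on running sums come from [2]. Comparing the spread between batches with the spread predicted by their contents is used in [13]. Matrix exponential weights are used for robust estimation in [14], and a different online estimation problem is studied in [15]. Our iteration modifies accelerated stochastic approximation [16] by a term akin to Hessian-driven damping [17].

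**Paper outline:** Section II gives the model and the algorithm. Section III analyzes its components, and Section IV proves the upper and lower bounds. Section V concludes.

**Notation:** $\|\cdot\|$ is the Euclidean or operator norm, and $\langle A,B\rangle=\operatorname{tr}(AB)$ for symmetric matrices. A density matrix is a matrix $U\succeq0$ of trace one, and $\|x\|_U^2=x^\top Ux$. For a failure probability $\delta$, put $L=\lceil C_0\log(2mnd/\delta)\rceil$ with $C_0$ large. Both $a\lesssim b$ and $a=\tilde O(b)$ mean $a\le L^Cb$ for an absolute constant $C$, which may change between occurrences.

## II. Assumptions and algorithm

*Assumption 1 (Problem):*

(i) The set $\mathcal W$ is compact and convex, contains $0$, and has diameter at most one.

(ii) The functions $f(\cdot;z),g(\cdot;z):\mathbb R^d\to[0,\infty)$ are convex and 1-Lipschitz, and $g\le1$ on $\mathcal W$.

(iii) Problem (1) is feasible and $F(w^\star)\le\tau_0$. The master knows $\tau_0,\tau_1\in[0,1]$.

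Every 1-Lipschitz convex objective fits this form with $\tau_0=1$: subtract $\min_{\mathcal W}f(\cdot;z)$ and take the positive part.

*Assumption 2 (Workers):* There are $T$ rounds. In each round, the master may ask any workers to draw fresh independent samples from $\mathcal D$ and report on them. Each worker draws at most $n$ samples in total. A fixed unknown set of at most $\alpha m$ workers is Byzantine, where $\alpha\le\alpha_0$ is known and $\alpha_0\in[1/4,1/2)$. Their reports may depend on the master's random choices and on all samples drawn so far, including those of the current round.

The constant $C_0$ depends only on $\alpha_0$. For $n=T$, the numbers of rounds and of samples per worker are those of [1]. Unlike in [1], a worker may spend many samples in one round.

**Parameters.** Both errors are at most one throughout $\mathcal W$. We may therefore assume that $\min\{T,\sqrt{mn},n/\alpha\}$ exceeds any fixed power of $L$. We may assume $m\ge L^6$, since otherwise each worker can act as $L^6$ workers with $\lfloor n/L^6\rfloor$ samples each. We may also assume $\alpha\ge1/\sqrt m$, by increasing $\alpha$. These changes affect (2) by at most a power of $L$. Set

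$$m_0=\lfloor m/L\rfloor,\qquad K_0=\big\lfloor L^{-3}\min\{T,\sqrt{mn},n/\alpha\}\big\rfloor,\qquad M=\min\{K_0,\lfloor\alpha m_0/L\rfloor\},$$

$$k=\lfloor m_0/M\rfloor,\quad J=\lfloor K_0/M\rfloor,\quad b=\lfloor n/J\rfloor,\quad K=MJ,\quad N=Jb .$$

A *run* has $K$ rounds, divided into $M$ epochs of $J$ rounds. Each epoch uses a new committee of $k$ workers, each of which draws $b$ samples per round. We have

$$K_0/2\le K\le K_0,\quad k\ge\lfloor L/\alpha\rfloor,\quad n/2\le N\le n,\quad kb\ge K,\quad\alpha K\le2Lb .\tag{3}$$

Indeed, $\lfloor\alpha m_0/L\rfloor\ge\sqrt m/L^3\ge1$, so $J\le\sqrt n$. Next, $Kkb=MkN\ge mn/(8L)\ge K^2$. Finally, either $M=K_0$ and $b=n\ge\alpha K$, or $k\le2L/\alpha$ and $b\ge K/k\ge\alpha K/(2L)$.

The master orders the workers uniformly at random and forms $L$ groups of size $m_0$. Each group serves either for one evaluation of $G$ or, cut into committees, for one run.

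**Smoothing.** We replace $f$ by its Moreau envelope $\min_{u\in\mathbb R^d}\{f(u;z)+\frac K2\|u-w\|^2\}$, and likewise $g$. The envelopes are nonnegative, convex, 1-Lipschitz and $K$-smooth. They lie below the original functions and within $1/(2K)$ of them. We keep the same symbols and the same point $w^\star$, so $F(w^\star)\le\tau_0$ and $G(w^\star)\le\tau_1$ still hold.

Algorithm 1 aggregates vectors. For honest workers, the spread between their sums is predicted by their individual samples. A Byzantine bias creates surplus spread in its own direction. The matrix $U_e$ moves toward that direction, so later committees are tested along it. We take $\lambda=L^{C_1}$ for a large absolute constant $C_1$.

---

**Algorithm 1: Directional aggregation, epoch $e$**

1. Let $U_e$ be the density matrix proportional to $\exp(Y_1+\dots+Y_{e-1})$. Initially all $k$ members survive.

2. In round $t$, each member $i$ supplies $b$ vectors in the unit ball of $\mathbb R^{d+1}$. Let $A_t^i$ be their sum. Number the member's vectors in this epoch as $x_1^i,x_2^i,\dots$. Summing over those received so far, put
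$$S_t^i=\sum_rx_r^i,\qquad Q_t^i=LI+\sum_rx_r^ix_r^{i\top}.$$

3. Say that $i$ *agrees with* $j$ if
$$\|A_t^i-A_t^j\|\le6L\sqrt b,\qquad\|S_t^i-S_t^j\|\le6L\sqrt N,$$
$$\|S_t^i-S_t^j\|_{U_e}^2\le8L^2\langle U_e,Q_t^j\rangle,\qquad\tfrac14Q_t^j\preceq Q_t^i\preceq4Q_t^j .$$
Let $\Omega_t$ consist of the previous survivors that agree with more than $k/2$ members. Output
$$\hat\mu_t=\frac1{b|\Omega_t|}\sum_{i\in\Omega_t}A_t^i .$$

4. At the end of the epoch, let $\tilde S^i$ be the sum of the $A_t^i$, with $A_t^i$ replaced by $b\hat\mu_t$ whenever $i\notin\Omega_t$. Put $C^{ij}=\sum_{r=1}^N(x_r^i-x_r^j)(x_r^i-x_r^j)^\top$ if both $i$ and $j$ survive, and $C^{ij}=0$ otherwise. Let $\hat P_e$ be the final $Q_t^i$ of any survivor. Set
$$\Gamma_e=\frac1{k^2}\sum_{i,j}\Big[(\tilde S^i-\tilde S^j)(\tilde S^i-\tilde S^j)^\top-C^{ij}\Big],\qquad Y_e=\frac{\Gamma_e-\lambda\alpha\hat P_e}{\lambda^2N}.$$

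If no member survives, the master stops with an arbitrary output.

---

Algorithm 2 minimizes a weighted sum of $F$ and $G$. For $\theta\in[0,1]$, put $\theta_0=1-\theta$, $\theta_1=\theta$, and

$$\phi=\theta_0f+\theta_1g,\qquad\sigma=\theta_0\sqrt{\tau_0}+\theta_1\sqrt{\tau_1},\qquad c=\big(12+\sigma\sqrt n/\alpha\big)^{-1}.$$

The factor involving $c$ in step 2 damps the momentum. It absorbs the bias that Byzantine workers can introduce along the momentum direction.

---

**Algorithm 2: Damped accelerated run with weight $\theta$**

Start from $w_0=v_0\in\mathcal W$. For $t=1,\dots,K$, put $a_t=t/K$ and $\eta_t=4/(t+3)$, and do the following.

1. Send $y_t=(1-\eta_t)w_{t-1}+\eta_tv_{t-1}$ to the current committee. Each member returns $\nabla\phi(y_t;z)$ for $b$ fresh samples. Missing reports and reports of norm above one are replaced by zero.

2. Pass each report $\nabla$ to Algorithm 1 as
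$$x=\frac{a_t}2\big(1+c\langle\nabla,v_{t-1}-y_t\rangle\big)\,\big(\nabla,\langle\nabla,v_{t-1}\rangle\big).$$
Let $\xi_t$ be twice the first $d$ coordinates of $\hat\mu_t$.

3. Set $v_t=\Pi_{\mathcal W}(v_{t-1}-\xi_t/8)$ and $w_t=(1-\eta_t)w_{t-1}+\eta_tv_t$.

Output $\bar w^\theta=\frac12w_K+\frac1{K+1}\sum_{t=1}^Ka_tw_t$.

---

To *evaluate* a point $w$, each worker in a new group reports the mean of $g(w;z)$ over $n$ samples. Let $u$ be a median of the reports. The estimate $\hat G(w)$ is their average after clipping to the interval $u\pm L^3(\sqrt{u_+/n}+1/n)$.

For an absolute constant $C_2$, chosen after $C_1$, define

$$\epsilon_l=L^{C_2}\big(1/K+\alpha\sqrt{\tau_l/n}\big)\quad(l=0,1),\qquad\bar\tau=\tau_1+4\epsilon_1 .$$

---

**Algorithm 3: Search over the weight**

1. Compute and evaluate $\bar w^0$ and $\bar w^1$. If $\hat G(\bar w^0)\le\bar\tau$, output $\hat w=\bar w^0$.

2. Otherwise, bisect $[0,1]$, keeping endpoints $\theta^-<\theta^+$ with $\hat G(\bar w^{\theta^-})>\bar\tau\ge\hat G(\bar w^{\theta^+})$. Stop when $\theta^+-\theta^-\le(mn)^{-2}$.

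3. Output the convex combination $\hat w$ of these two points whose weights make the two estimates average to $\bar\tau$.

---

There are at most $L/2$ runs and $L/2$ evaluations, so the budgets of workers and rounds suffice. Each worker sends at most $n$ vectors. The computation is polynomial, given projections onto $\mathcal W$ and proximal maps of single sample functions.

## III. Preliminaries and basic analysis

By (3) and the Chernoff bound for sampling without replacement, with probability at least $1-\delta/2$ every committee and group has an honest majority and a Byzantine fraction at most $2\alpha$. We condition on such an ordering of the workers.

We use two standard facts, whose derivations are recalled in Appendix A.

*Lemma 1 (Concentration, from [18]):* Consider adapted sequences of length at most $mn$. Each statement below holds for all $r$ simultaneously, with probability at least $1-\delta/(100mn)$.

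(i) Let $Z_r$ be a martingale in dimension at most $(d+1)^2$, with $Z_0=0$ and increments of norm at most $\beta$. Let $V_r$ be the sum of the conditional expected squared norms of its first $r$ increments. Then $\|Z_r\|^2\le L^2(V_r+\beta^2)$.

(ii) Let $x_s\in\mathbb R^{d+1}$ satisfy $\|x_s\|\le1$. Put $Q=LI+\sum_{s\le r}x_sx_s^\top$ and $P=LI+\sum_{s\le r}\mathbb E_{s-1}[x_sx_s^\top]$. Then $P/2\preceq Q\preceq2P$.

*Lemma 2 (Matrix multiplicative weights [19]):* If $\|Y_e\|\le1$ for all $e$, then every unit vector $\nu$ satisfies

$$\sum_e\nu^\top Y_e\nu\le\sum_e\langle U_e,Y_e+Y_e^2\rangle+\log(d+1).$$

We apply Lemma 1 fewer than $50mn$ times. All statements below hold on the event that every application succeeds. Together with the event for the ordering, this has probability at least $1-\delta$.

Fix a run and a nonrandom unit vector $\nu\in\mathbb R^{d+1}$, which the algorithm need not know. Given the past, the honest vectors in round $t$ are independent and identically distributed. Denote their mean by $\mu_t$ and their second moment matrix by $\Sigma_t$. Put

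$$P_e=LI+b\sum_{t\in\text{epoch }e}\Sigma_t,\qquad p_e=\langle U_e,P_e\rangle .$$

Note that $\|P_e\|\le L+N\lesssim N$. We must bound the cumulative directional error and the total squared error,

$$E_1:=\sum_{t=1}^K\langle\hat\mu_t-\mu_t,\nu\rangle,\qquad E_2:=\sum_{t=1}^K\|\hat\mu_t-\mu_t\|^2 .$$

In the next two lemmas, the implied powers of $L$ do not depend on $\lambda$.

*Lemma 3 (Effect of the tests):* In every epoch:

(i) no honest member is removed;

(ii) $\|\hat\mu_t-\mu_t\|\lesssim1/\sqrt{kb}+\alpha/\sqrt b$ in every round;

(iii) $\|\tilde S^i-\tilde S^j\|^2\lesssim N$ and $\|\tilde S^i-\tilde S^j\|_{U_e}^2\lesssim p_e$ for all members $i,j$;

(iv) the final matrix $Q^i$ of each survivor satisfies $P_e/8\preceq Q^i\preceq8P_e$.

*Proof:* See Appendix B. ∎

Let $\Gamma_e^H$ be the part of the sum defining $\Gamma_e$ in which both members are honest.

*Lemma 4 (Honest pairs):* We have $\langle U_e,(\Gamma_e^H)^2\rangle\lesssim\alpha Np_e$ for every $e$, and

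$$\Big|\sum_e\langle U_e,\Gamma_e^H\rangle\Big|\lesssim N+\alpha\sum_ep_e,\qquad\Big|\sum_e\nu^\top\Gamma_e^H\nu\Big|\lesssim N+\alpha\sum_e\nu^\top P_e\nu .$$

*Proof:* See Appendix C. ∎

The following lemma is the core of the paper. Its bound on $E_1$ involves the second moments only in the direction $\nu$.

*Lemma 5 (Directional error bound):* We have $E_2\lesssim1$ and

$$|E_1|\lesssim1+\alpha\Big(\frac Kn\sum_{t=1}^K\nu^\top\Sigma_t\nu\Big)^{1/2}.$$

*Proof:* Lemma 3(ii) and (3) give $E_2\lesssim K/(kb)+\alpha^2K/b\lesssim1$.

Write $\Gamma_e=\Gamma_e^H+B_e-B_e'$. Here $B_e\succeq0$ collects the outer products, and $B_e'\succeq0$ the matrices $C^{ij}$, over pairs with a Byzantine member. There are at most $4\alpha k^2$ such ordered pairs. For survivors, $C^{ij}\preceq2Q^i+2Q^j\preceq32P_e$. Lemma 3 therefore gives

$$B_e'\preceq128\alpha P_e,\qquad\langle U_e,B_e\rangle\lesssim\alpha p_e,\qquad\|B_e\|,\|B_e'\|,\|\Gamma_e\|,\|\hat P_e\|\lesssim N .\tag{4}$$

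For symmetric $A$, we have $\langle U,A^2\rangle=\|U^{1/2}A\|_F^2$. If $A\succeq0$, this is at most $\|A\|\langle U,A\rangle$. The triangle inequality, Lemma 4 and (4) now yield

$$\big\langle U_e,(\Gamma_e-\lambda\alpha\hat P_e)^2\big\rangle\lesssim\lambda^2\alpha Np_e .$$

Since $\hat P_e\succeq P_e/8$, there is a $C$ independent of $\lambda$ such that $\|Y_e\|\le L^C/\lambda$ and

$$\lambda^2N\sum_e\langle U_e,Y_e+Y_e^2\rangle\le L^CN+\Big(L^C-\frac\lambda8\Big)\alpha\sum_ep_e .$$

Choose $C_1$ so that $\lambda\ge8L^C$. From now on, factors of $\lambda$ are absorbed in $\lesssim$. Lemma 2 gives $\sum_e\nu^\top(\Gamma_e-\lambda\alpha\hat P_e)\nu\lesssim N$. Together with Lemma 4, (4) and $\hat P_e\preceq8P_e$, this implies

$$\sum_e\nu^\top B_e\nu\lesssim N+\alpha\sum_e\nu^\top P_e\nu .\tag{5}$$

We now convert (5) into a bound on the bias. Let $H$ be the honest part of the committee in epoch $e$. The sums $\tilde S^i$ average to $b\sum_t\hat\mu_t$, where $t$ ranges over the epoch. Hence

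$$b\sum_t(\hat\mu_t-\mu_t)=\frac1{|H|}\sum_{j\in H}\sum_t(A_t^j-b\mu_t)+\frac1{k|H|}\sum_{i\notin H,\,j\in H}(\tilde S^i-\tilde S^j).$$

Take the inner product with $\nu$. The first term, summed over epochs, is a martingale, and is $\lesssim\sqrt{MN/k}$ in absolute value by Lemma 1(i). By Cauchy–Schwarz, the square of the second term is at most

$$\frac{k-|H|}{|H|}\,\nu^\top B_e\nu\le4\alpha\,\nu^\top B_e\nu .$$

Applying Cauchy–Schwarz over the epochs and then (5), we obtain

$$E_1^2\lesssim\frac{MN}{kb^2}+\frac{\alpha M}{b^2}\Big(N+\alpha M+\alpha b\sum_t\nu^\top\Sigma_t\nu\Big).$$

Since $MN=Kb$, the right side equals

$$\frac K{kb}+\frac{\alpha K}b+\Big(\frac{\alpha K}N\Big)^2+\frac{\alpha^2K}N\sum_t\nu^\top\Sigma_t\nu .$$

The claim follows from (3). ∎

We use Lemma 5 with a direction determined by $w^\star$. The inner product of a sample gradient with $y_t-w^\star$ is bounded below by minus the sample's loss at $w^\star$. Its second moment is therefore controlled by its mean and by the levels $\tau_l$, however large the gradient itself is. This leads to the next lemma.

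*Lemma 6 (One run):* Put $\theta_l'=\theta_l(1-6c\theta_l)\in[\theta_l/2,\theta_l]$. If $C_2$ is large enough, then

$$\theta_0'\big(F(\bar w^\theta)-F(w^\star)-\epsilon_0\big)+\theta_1'\big(G(\bar w^\theta)-\tau_1-\epsilon_1\big)\le0 .\tag{6}$$

*Proof:* See Appendix D. ∎

*Lemma 7 (Evaluation):* Let $\bar G$ be a convex combination of the values of $G$ at evaluated points, and let $\hat G$ be the same combination of their estimates. If $C_2$ is large enough, then

$$|\hat G-\bar G|\le\epsilon_1+\tfrac12(\bar G-\tau_1)_+ .\tag{7}$$

*Proof:* See Appendix E. ∎

## IV. Main results

The statements in this section concern the original, unsmoothed functions.

*Theorem 8:* Under Assumptions 1 and 2, with probability at least $1-\delta$, the output of Algorithm 3 satisfies

$$F(\hat w)-F(w^\star)\le\tilde O\Big(\frac1T+\frac1{\sqrt{mn}}+\alpha\sqrt{\frac{\tau_0}n}+\frac\alpha n\Big),$$

$$G(\hat w)-\tau_1\le\tilde O\Big(\frac1T+\frac1{\sqrt{mn}}+\alpha\sqrt{\frac{\tau_1}n}+\frac\alpha n\Big).$$

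*Proof:* Smoothing costs at most $1/(2K)$, and $\epsilon_l\lesssim\rho(\tau_l)$. It thus suffices to prove a gap of at most $2\epsilon_0$ and a violation of at most $10\epsilon_1$ for the smoothed functions.

Suppose the algorithm stops in step 1. Then (6) at $\theta=0$ bounds the gap by $\epsilon_0$, and (7) bounds the violation by $10\epsilon_1$.

Otherwise, (6) at $\theta=1$ gives $G(\bar w^1)\le\tau_1+\epsilon_1$. By (7), $\hat G(\bar w^1)\le\bar\tau$, so the bisection is well defined. Let $\bar G$ be the combination of the two final values of $G$, with the weights that define $\hat w$. Inequality (7) with $\hat G=\bar\tau$ gives

$$2\epsilon_1\le\bar G-\tau_1\le10\epsilon_1 .\tag{8}$$

Convexity gives $G(\hat w)\le\bar G$, which proves the violation bound.

Because $\alpha\ge1/\sqrt m$, each $\theta_l'$ is a $2\sqrt{mn}$-Lipschitz function of $\theta$. Both brackets in (6) are at most $3L^{C_2}$ in absolute value. In (6) for $\theta^+$, replace the coefficients by those of $\theta^-$. This changes the left side by at most

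$$12L^{C_2}(mn)^{-3/2}\le\tfrac12\min\{\epsilon_0,\epsilon_1\}\le\theta_0'\epsilon_0+\theta_1'\epsilon_1 .$$

Averaging the two inequalities and using the convexity of $F$, we get, with the coefficients of $\theta^-$,

$$\theta_0'\big(F(\hat w)-F(w^\star)-2\epsilon_0\big)+\theta_1'\big(\bar G-\tau_1-2\epsilon_1\big)\le0 .$$

The second term is nonnegative by (8). Also $\theta_0'>0$, since $\theta^-<1$. Hence the gap is at most $2\epsilon_0$. ∎

*Theorem 9:* There is an absolute constant $c_0>0$ with the following property. Let $0\le\tau\le1/4$ and $d\ge2mn$. For every protocol, with unlimited rounds and computation, there is an instance of Assumptions 1 and 2 with $\tau_1=\tau$ on which

$$G(\hat w)-\tau\ge c_0\Big(\frac1{\sqrt{mn}}+\alpha\sqrt{\frac\tau n}+\frac\alpha n\Big)$$

with probability at least $1/7$. The same lower bound holds for the optimality gap with $\tau_0=\tau$.

*Proof:* Take $f=0$. We give two constructions and use the one with the larger error.

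First, let $d'=2mn$ and $\mathcal W=[0,d'^{-1/2}]^{d'}$, and let $w^\star$ be a uniformly random vertex. A sample is the function $g=\tau+|w_i-w_i^\star|$ for a uniform coordinate $i$. At least half of the coordinates are never sampled. Hence $\sqrt{d'}\,(G(\hat w)-\tau)\in[0,1]$ has mean at least $1/4$. It is therefore at least $1/8$ with probability at least $1/7$, and this remains true for some fixed vertex.

Second, let $\mathcal W=[0,1]$ and $\Delta=\frac\alpha8\max\{1/n,\sqrt{\tau/n}\}$. Under $\mathcal D_0$, the function $g$ equals $|w|$ with probability $\tau+\Delta$, equals $|1-w|$ with probability $\tau$, and is zero otherwise. Under $\mathcal D_1$, the two probabilities are exchanged. Thus $G(w)-\tau$ equals $\Delta w$ or $\Delta(1-w)$, and both problems are feasible.

The two laws have total variation distance $\Delta$. For $\tau>0$, their Kullback–Leibler divergence is $\Delta\log(1+\Delta/\tau)\le\Delta^2/\tau$. By subadditivity and Pinsker's inequality, their $n$-fold products are within $\alpha/8$ in total variation.

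We now use the standard contamination argument [3], [20]. The measure $(1-\alpha/8)\max\{\mathcal D_0^{\otimes n},\mathcal D_1^{\otimes n}\}$ has mass at most one. Any probability measure that dominates it is a mixture of either product, with weight $1-\alpha/8$, and some other law. Make each worker Byzantine independently with probability $\alpha/8$, and let it follow the protocol on data from that other law.

The output then has the same distribution in both problems. In one of them, the violation is at least $\Delta/2$ with probability at least $1/2$. By Markov's inequality, more than $\alpha m$ workers are Byzantine with probability at most $1/8$. So some fixed admissible Byzantine set causes this violation with probability at least $3/8$.

For the optimality gap, use the same functions as objectives and take $g=0$. ∎

Theorem 8 also bounds the probability of violating a new constraint, which is the guarantee sought in scenario optimization.

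*Corollary 10:* Let Assumptions 1(i) and 2 hold. Let $h(\cdot;z)$ be convex and 1-Lipschitz, with $h(w^\star;z)\le0$ almost surely for some $w^\star\in\mathcal W$. Let $F$ be a 1-Lipschitz convex function known to the master. There is an absolute constant $C_3$ such that, for $0<\gamma\le\alpha$ and $T\ge L^{C_3}/\gamma$, the master can find $\hat w$ satisfying, with probability at least $1-\delta$,

$$F(\hat w)\le F(w^\star)+\gamma,\qquad\mathbb P_z\big(h(\hat w;z)>\gamma\big)\le\tilde O\Big(\frac1{\gamma^2mn}+\frac\alpha{\gamma n}\Big).$$

*Proof:* Put $n'=\lceil L^{C_3}(1/(\gamma^2m)+\alpha/\gamma)\rceil$ and $q=\lfloor n/n'\rfloor$. If $q=0$, the probability bound is vacuous and we output a minimizer of $F$.

Otherwise, treat $q$ samples as one, with $g=\max_{s\le q}h(w;z_s)_+$, $f=0$ and $\tau_0=\tau_1=0$. Each worker has $n'$ such samples. For large $C_3$, the resulting parameters satisfy $10\epsilon_1+1/(2K)\le\gamma/2$.

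For a level $v$, run Algorithm 2 with $\theta=1$ on $\mathcal W\cap\{F\le v\}$, and accept its output if $\hat G\le\bar\tau$. By (6) and (7), every tested level $v\ge F(w^\star)$ is accepted, and every accepted point has $G\le\gamma/2$. Bisection on $v$ uses at most $L/2$ runs and gives an accepted $\hat w$ with $F(\hat w)\le F(w^\star)+\gamma$.

If $p$ is the violation probability of $\hat w$, Markov's inequality gives $1-(1-p)^q\le1/2$. Thus $p\le1/q\le2n'/n$. ∎

*Remark 1:* Suppose a unit vector separates labeled examples $(x,y)$, $\|x\|\le1$, with margin $4\gamma$. Take $F=0$ and $h=2\gamma-y\langle w,x\rangle$ on the ball of radius $1/2$. Corollary 10 then gives classification error $\tilde O(1/(\gamma^2mn)+\alpha/(\gamma n))$ in polynomial time. The second term is the classical bound $\alpha/\gamma$ for malicious noise [21], divided by the batch size.

## V. Conclusion

We have determined, up to logarithmic factors, the high-dimensional minimax error of Byzantine-resilient convex learning with a sampled objective and a sampled constraint. Byzantine workers cost $\alpha\sqrt{\tau/n}+\alpha/n$, and this is attained in polynomial time. The familiar term $\alpha/\sqrt n$ is the case of constant $\tau$.

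Our analysis is Euclidean, and extending it to the normed spaces of [1] remains open. We do not claim that the term $1/T$, or the second term in Corollary 10, is optimal.

## Appendix

### A. Proofs of Lemmas 1 and 2

For a martingale in $\mathbb R^p$, the rectangular matrix Freedman inequality [18] states that

$$\mathbb P\big(\exists r:\|Z_r\|\ge u,\ V_r\le s^2\big)\le(p+1)\exp\Big(-\frac{u^2/2}{s^2+\beta u/3}\Big).$$

Lemma 1(i) follows by a union bound over $s^2=2^j\beta^2$, $0\le j\le\lceil\log_2(mn)\rceil$, with $u=Ls/2$.

For bounded adapted symmetric matrices $X_s$, Lieb's theorem implies that $\operatorname{tr}\exp\sum_{s\le r}(X_s-\log\mathbb E_{s-1}e^{X_s})$ is a supermartingale [18]. For $\|x\|\le1$,

$$\log\mathbb Ee^{xx^\top}\preceq2\,\mathbb Exx^\top,\qquad\log\mathbb Ee^{-xx^\top}\preceq-\tfrac12\mathbb Exx^\top .$$

By Ville's inequality, with the required probability, the largest eigenvalues of $\sum_s(x_sx_s^\top-2\mathbb E_{s-1}x_sx_s^\top)$ and $\sum_s(\frac12\mathbb E_{s-1}x_sx_s^\top-x_sx_s^\top)$ never exceed $L/2$. This gives Lemma 1(ii).

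For Lemma 2, let $S=Y_1+\dots+Y_{e-1}$. The Golden–Thompson inequality and $\exp(Y_e)\preceq I+Y_e+Y_e^2$ give

$$\log\operatorname{tr}\exp(S+Y_e)\le\log\operatorname{tr}\exp(S)+\langle U_e,Y_e+Y_e^2\rangle .$$

Sum over $e$ and use $\lambda_{\max}(\cdot)\le\log\operatorname{tr}\exp(\cdot)$.

### B. Proof of Lemma 3

Fix an epoch and write $U=U_e$. Sums over rounds start at the beginning of the epoch. Put

$$D_t^i=S_t^i-b\sum_{s\le t}\mu_s,\qquad P^{(t)}=LI+b\sum_{s\le t}\Sigma_s\preceq P_e .$$

Centered honest vectors have norm at most two. Lemma 1 gives, for every honest $i$ and every $t$,

$$\begin{gathered}\|A_t^i-b\mu_t\|\le3L\sqrt b,\qquad\|D_t^i\|\le3L\sqrt N,\\ \|D_t^i\|_U^2\le L^2\langle U,P^{(t)}\rangle,\qquad\tfrac12P^{(t)}\preceq Q_t^i\preceq2P^{(t)} .\end{gathered}\tag{9}$$

The two bounds on $D_t^i$ also hold for partial sums that end within round $t$. By (9), all honest members agree with one another. They form a majority, which proves (i).

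Every $i\in\Omega_t$ agrees with some honest member. Consequently,

$$\begin{gathered}\|A_t^i-b\mu_t\|\le9L\sqrt b,\qquad\|D_t^i\|\le9L\sqrt N,\\ \|D_t^i\|_U\le5L\sqrt{p_e},\qquad\tfrac18P^{(t)}\preceq Q_t^i\preceq8P^{(t)} .\end{gathered}\tag{10}$$

This proves (iv). By Lemma 1(i), the sum of $A_t^i-b\mu_t$ over honest members has norm $\lesssim\sqrt{kb}$. There are at most $2\alpha k$ other survivors, and $|\Omega_t|>k/2$. So (10) gives (ii).

For (iii), consider either $\|\cdot\|$ or $\|\cdot\|_U$, and let $\beta$ be the corresponding bound on $D_t^i$ in (10). Each partial sum over rounds of $\sum_{i\in\Omega_t}(A_t^i-b\mu_t)$ is a sum of $k$ vectors $D^i$, each stopped at a round in which $i$ still survived. Its norm is therefore at most $k\beta$.

The weights $1/|\Omega_t|$ are nondecreasing and lie in $[1/k,2/k]$. Summation by parts bounds every partial sum of $b(\hat\mu_t-\mu_t)$ by $3\beta$. It follows that $\tilde S^i-b\sum_t\mu_t$ has norm at most $7\beta$ for every member $i$. This proves (iii).

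### C. Proof of Lemma 4

Fix an epoch with honest members $H$, and write $U=U_e$. For a vector $x_r^i$ supplied in round $t$, put $\zeta_r^i=x_r^i-\mu_t$. Define

$$R_r^i=\frac1k\sum_{j\in H}\sum_{s<r}(\zeta_s^i-\zeta_s^j).$$

Expand the outer products in $\Gamma_e^H$. The matrices $C^{ij}$ cancel exactly the terms with equal sample indices, which leaves

$$\Gamma_e^H=\frac2k\sum_{r=1}^N\sum_{i\in H}\big(R_r^i\zeta_r^{i\top}+\zeta_r^iR_r^{i\top}\big).\tag{11}$$

Reveal the samples in order of $r$ and then $i$. Both $R_r^i$ and $P^{(t)}$ are predictable. Replace $R_r^i$ by zero unless

$$\|R_r^i\|\le6L\sqrt N\quad\text{and}\quad\|R_r^i\|_U^2\le4L^2\langle U,P^{(t)}\rangle .$$

On the event (9), this changes nothing. The sum (11) is now a martingale whose increments have Frobenius norm $\lesssim\sqrt N/k$.

After multiplication by $U^{1/2}$, an increment in round $t$ has conditional second moment $\lesssim k^{-2}(p_e+N\langle U,\Sigma_t\rangle)$. These moments sum to $\lesssim Np_e/k$. Lemma 1(i) and $1/k\le\alpha$ give

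$$\langle U,(\Gamma_e^H)^2\rangle=\|U^{1/2}\Gamma_e^H\|_F^2\lesssim\alpha Np_e .$$

The scalar martingale $\sum_e\langle U_e,\Gamma_e^H\rangle$ has increments $\frac4kR^\top U_e\zeta$, and $|R^\top U_e\zeta|\le\|R\|\,\|\zeta\|_{U_e}$. Its total conditional variance is thus $\lesssim\alpha N\sum_ep_e$. Lemma 1(i) bounds its absolute value by

$$\lesssim\Big(\alpha N\sum_ep_e\Big)^{1/2}\le N+\alpha\sum_ep_e .$$

This last argument uses only the Euclidean bound on $R$. It therefore also applies with $\nu\nu^\top$ in place of $U_e$.

### D. Proof of Lemma 6

Write $\Phi=\mathbb E\phi$, $\nabla_t=\nabla\Phi(y_t)$ and $\Delta_t=v_t-v_{t-1}$. For a fresh sample $z$, put

$$s=\langle\nabla\phi(y_t;z),v_{t-1}-y_t\rangle,\qquad\chi=\langle\nabla\phi(y_t;z),y_t-w^\star\rangle .$$

Both lie in $[-1,1]$. Below, $\mathbb E$ averages over this sample only. Define the gradient error

$$\omega_t=\xi_t-a_t\,\mathbb E[(1+cs)\nabla\phi(y_t;z)].$$

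Then $\hat\mu_t-\mu_t=\frac12(\omega_t,\langle\omega_t,v_{t-1}\rangle)$. Let $\nu$ be the unit vector in the direction $(-w^\star,1)$. Since $c\le1/12$, we have $\nu^\top\Sigma_t\nu\le a_t\mathbb E[\chi^2+s^2]$. Lemma 5 and Young's inequality give

$$\Big|\sum_t\langle\omega_t,v_{t-1}-w^\star\rangle\Big|+\frac14\sum_t\|\omega_t\|^2\le\frac c2\sum_ta_t\mathbb E[\chi^2+s^2]+\mathcal R,\tag{12}$$

where $\mathcal R=L^C\big(1+\alpha^2K/(cn)\big)$.

*One round.* Put $W_t=t(t+1)/(4K)$. Then $a_t/\eta_t=W_t+a_t/2$ and $a_t(1-\eta_t)/\eta_t=W_{t-1}$. Since $w_t-y_t=\eta_t\Delta_t$, convexity and $K$-smoothness yield

$$\Big(W_t+\frac{a_t}2\Big)\Phi(w_t)\le W_{t-1}\Phi(w_{t-1})+a_t\big[\Phi(y_t)-\mathbb E\chi+\langle\nabla_t,v_t-w^\star\rangle\big]+2\|\Delta_t\|^2 .\tag{13}$$

By the definition of $\omega_t$,

$$a_t\langle\nabla_t,v_t-w^\star\rangle=\langle\xi_t-\omega_t,v_t-w^\star\rangle-ca_t\,\mathbb E\big[s(\chi+s+\langle\nabla\phi,\Delta_t\rangle)\big].$$

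The projection step and Young's inequality bound its parts as follows:

$$\begin{aligned}\langle\xi_t,v_t-w^\star\rangle&\le4\big(\|v_{t-1}-w^\star\|^2-\|v_t-w^\star\|^2-\|\Delta_t\|^2\big),\\ -\langle\omega_t,\Delta_t\rangle&\le\tfrac14\|\omega_t\|^2+\|\Delta_t\|^2,\\ -s(\chi+s+\langle\nabla\phi,\Delta_t\rangle)&\le\chi^2-\tfrac12s^2+\|\Delta_t\|^2 .\end{aligned}$$

Substitute these bounds into (13), sum over $t$, and apply (12). The terms $\|\Delta_t\|^2$ have a nonpositive total coefficient, and the terms $s^2$ cancel. With $\pi_t=a_t/2+W_K\mathbf 1\{t=K\}$, we obtain

$$\sum_t\pi_t\Phi(w_t)\le\sum_ta_t\Big\{\Phi(y_t)-\mathbb E\chi+\frac{3c}2\mathbb E\chi^2\Big\}+4+\mathcal R .\tag{14}$$

*The second moment.* Write $(g_0,g_1)=(f,g)$ and $(G_0,G_1)=(F,G)$. Put $\chi_l=\langle\nabla g_l(y_t;z),y_t-w^\star\rangle$, so that $\chi=\theta_0\chi_0+\theta_1\chi_1$. Convexity and nonnegativity give

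$$\chi_l\ge g_l(y_t;z)-g_l(w^\star;z)\ge-g_l(w^\star;z).$$

Therefore $\chi_l^2\le|\chi_l|\le\chi_l+2g_l(w^\star;z)$. Since $\chi^2\le2\sum_l\theta_l^2\chi_l^2$, the expression in braces in (14) is at most

$$\begin{aligned}&\sum_l\theta_l\big[G_l(y_t)-(1-3c\theta_l)\mathbb E\chi_l+6c\theta_lG_l(w^\star)\big]\\ &\qquad\le\sum_l\theta_l\big[3c\theta_lG_l(y_t)+(1+3c\theta_l)G_l(w^\star)\big].\end{aligned}$$

As $\|y_t-w_t\|\le\eta_t$ and $G_l\ge0$, we also have $a_tG_l(y_t)\le2\pi_tG_l(w_t)+4/K$. Move these terms to the left side of (14) and divide by $\sum_t\pi_t=\sum_ta_t=(K+1)/2$. The $\pi$-weighted average of the $w_t$ is $\bar w^\theta$, so Jensen's inequality gives

$$\sum_l\theta_l'\big(G_l(\bar w^\theta)-G_l(w^\star)\big)\le9c\sum_l\theta_l^2G_l(w^\star)+L^C\Big(\frac1K+\frac{\alpha^2}{cn}\Big).$$

Here $\sum_l\theta_l^2G_l(w^\star)\le\sigma^2$ and $\alpha^2/n\le1/K$. By the choice of $c$, the right side is

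$$\lesssim\frac1K+\frac{\alpha\sigma}{\sqrt n}=\sum_l\theta_l\Big(\frac1K+\alpha\sqrt{\frac{\tau_l}n}\Big).$$

Using $\theta_l\le2\theta_l'$ and $G(w^\star)\le\tau_1$, we obtain (6).

### E. Proof of Lemma 7

Fix an evaluated point and write $G$ for the value there. Since $0\le g\le1$, its variance is at most $G$. By Lemma 1(i), every honest report is within $\beta:=L(\sqrt{G/n}+1/n)$ of $G$. The median $u$ lies between honest reports, so $u\ge0$ and

$$|u-G|\le\beta\le G/2+L^2/n .$$

The clipping radius is therefore at least $2\beta$ and is $\lesssim\beta$. Honest reports are not clipped, and their average is within $\tilde O(1/\sqrt{mn})$ of $G$. Byzantine reports have total weight at most $2\alpha$. Hence the estimate has error $\lesssim1/K+\alpha\sqrt{G/n}$.

This bound is concave in $G$, so it extends to convex combinations. Finally,

$$L^C\alpha\sqrt{\bar G/n}\le L^C\alpha\sqrt{\tau_1/n}+\tfrac12(\bar G-\tau_1)_++L^{2C}\alpha^2/n ,$$

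and $\alpha^2/n\le1/K$. This proves (7).
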